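# The Cost of Translating Assumption-Based Argumentation into Adaptive Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Heyninck and Straßer translate a fragment of assumption-based argumentation into adaptive logics, using one abnormality per assumption. In this paper we determine how far this can be extended. We consider sceptical consequence, and translations that replace each sentence by one formula, the same in premises and conclusions.

Under stable semantics with arbitrary premise sets, a translation exists exactly when consequence is cumulative, and one abnormality per assumption still suffices. Under preferred semantics both statements fail for three assumptions. There are translatable frameworks with $O(n)$ sentences and rules for which every translation without priorities needs at least $2^n-3$ abnormalities. Translatability of finite frameworks is PSPACE-complete. Priorities give all finite translatable frameworks propositional translations of polynomial size if and only if PSPACE $\subseteq$ NP/poly. One infinite framework satisfies the KLM rule Loop and has no translation even with priorities. The negative results also hold for ASPIC$^+$ with two plausible premises, under stable and preferred semantics.

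## 1 Introduction

Defeasible reasoning can be modelled by letting assumptions attack one another, as in assumption-based argumentation (ABA) [2] and ASPIC$^+$ [10]. It can also be modelled by selecting the least abnormal models of the premises, as in adaptive logics (ALs) [1]. Heyninck and Straßer [7] connect the two approaches. Their translation from ABA to ALs adds a fixed background theory to the premises and uses one abnormality for each assumption. For stable and preferred semantics it requires a condition, (EX), which makes every naive set stable. They observe that the translated frameworks inherit cumulativity, and they ask whether ASPIC$^+$ can be translated into lexicographic ALs, which have prioritised abnormalities.

Some restriction is unavoidable. Imielinski [8] showed that normal defaults with prerequisites in general have no modular translation into circumscription, and ABA need not be cumulative [4]. On the positive side, contraposition gives sufficient conditions for a reduction to maximal consistent sets [6]. These results leave two questions open: which frameworks can be translated, and at what cost?

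We answer both for sceptical consequence, allowing any core logic and any background theory. We keep one feature of the translation in [7]: a sentence is translated in the same way whether it is a premise or a conclusion. Table 1 summarises the results.

| | Stable | Preferred |
|---|---|---|
| A translation exists | iff cumulative (§5) | for finite frameworks, iff Loop holds (§4), which is PSPACE-complete (§7) |
| Abnormalities needed without priorities | at most one per assumption (§5) | exponentially many in the worst case, with three assumptions (§7) |
| With priorities | nothing more becomes translatable (§5) | polynomial propositional size for finite translatable frameworks iff PSPACE $\subseteq$ NP/poly (§8) |
| Infinite languages | same criterion (§5) | Loop does not suffice (§8) |

*Table 1: Translating ABA into ALs, with arbitrary premise sets.*

Loop and its connection with ordered models are due to Kraus, Lehmann and Magidor [9], and our Lemma 1 adapts their representation argument. Exponentially many defaults also appear in Grosof's elimination of priorities [5], whereas our source frameworks have no priorities and a fixed number of assumptions. The use of advice classes to compare the succinctness of formalisms follows [3]. The main new ingredient is a framework in which two assumptions take turns to advance a computation by one step. Every translation has to count these steps.

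Sections 2–4 introduce the systems and the notion of translation. Section 5 treats stable semantics. Section 6 gives the construction, and Sections 7–9 derive the lower bounds from it.

## 2 Adaptive Logics

We use the semantic presentation of ALs [1, 11]. The *core logic* has classical negation and a compact semantics: every finitely satisfiable set has a model. A *lexicographic AL* adds a finite or countable sequence $\Omega_0,\Omega_1,\dots$ of sets of formulas, called *abnormalities*. The AL is *standard* if there is only one level.

**Definition 1.** Where $M$ is a model, $ab_j(M)=\{B\in\Omega_j\mid M\models B\}$. We write $M\prec N$ iff, for some $j$, $ab_j(M)\subsetneq ab_j(N)$ and $ab_i(M)=ab_i(N)$ for all $i<j$.

- A model of $S$ is *minimal* iff no model of $S$ is $\prec$-below it.
- A model of $S$ is *reliable* iff each abnormality that it satisfies is satisfied by some minimal model of $S$.

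Under the *minimal abnormality* strategy, the consequences of $S$ are the formulas true in all its minimal models. Under *reliability*, they are the formulas true in all its reliable models.

The relation $\prec$ is a strict partial order, and minimal models are reliable. We will use the following known property.

**Fact 1** (strong reassurance [1, 11]). *Below every non-minimal model of $S$ there is a minimal model of $S$.*

To see this, minimise $ab_0$, then minimise $ab_1$ with $ab_0$ fixed, and so on, changing the model only when necessary. Compactness and Zorn's lemma provide each minimum, and compactness provides the limit.

## 3 Assumption-Based Argumentation and ASPIC$^+$

We follow the definitions in [7], but let the premise set vary.

**Definition 2.** A *framework* consists of a countable language $\mathcal L$, a set of rules $A_1,\dots,A_n\to A$ over $\mathcal L$, a non-empty set $Ab\subseteq\mathcal L$ of assumptions, and a contrary $\overline A\in\mathcal L$ for each $A\in Ab$. We write $Cn$ for closure under the rules. Where $\Gamma\subseteq\mathcal L$ and $\Delta\subseteq Ab$:

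- $\Delta$ is *closed* iff $Cn(\Gamma\cup\Delta)\cap Ab=\Delta$.
- $\Delta$ is *conflict-free* iff there is no $A\in Ab$ with $A,\overline A\in Cn(\Gamma\cup\Delta)$.
- $\Delta$ *attacks* $A\in Ab$, and every set of assumptions containing $A$, iff $\overline A\in Cn(\Gamma\cup\Delta)$.
- $\Delta$ is *admissible* iff it is closed, conflict-free, and attacks every closed set that attacks it.
- $\Delta$ is *preferred* iff it is maximally admissible.
- $\Delta$ is *stable* iff it is closed, conflict-free, and attacks every member of $Ab\setminus\Delta$.

Stable sets are preferred. For ${\sf sem}\in\{{\sf stb},{\sf prf}\}$, the sceptical consequences of $\Gamma$ are
$$C_{\sf sem}(\Gamma)=\bigcap\{Cn(\Gamma\cup\Delta)\mid \Delta\text{ is a }{\sf sem}\text{ set for }\Gamma\},$$
where the empty intersection is $\mathcal L$. A premise set is *plain* iff it contains no assumption.

Of ASPIC$^+$ we need only the fragment with strict rules, axioms $\mathcal K_n$ and plausible premises $\mathcal K_a$, where $\mathcal K_n\cap\mathcal K_a=\emptyset$. Arguments are derivations from $\mathcal K_n\cup\mathcal K_a$. One argument attacks another iff it concludes the contrary of a plausible premise that the other uses. Stable and preferred extensions are the usual ones for this attack relation. A sentence follows sceptically iff every extension contains an argument for it. The varying premise set is $\mathcal K_n$.

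## 4 Translations and Loop

Throughout, $C$ is an operation on subsets of $\mathcal L$ with $\Gamma\subseteq C(\Gamma)$.

**Definition 3.** A *translation* of $C$ consists of a lexicographic AL with either strategy, a set $T$ of its formulas, and a map $\tau$ from $\mathcal L$ to its formulas, such that for all $\Gamma$ and $A$,
$$A\in C(\Gamma)\quad\text{iff}\quad \tau(A)\text{ is an adaptive consequence of }T\cup\tau(\Gamma).$$
It is *standard* if the AL is standard. It is *propositional* if the core logic is classical propositional logic. Its *size* is the total length of $T$, the abnormalities and the formulas $\tau(A)$.

In [7], $\tau$ is the identity and $T$ consists of the translated rules.

**Notation.** Given a translation and a model $M$ of $T$, let $|M|=\{A\in\mathcal L\mid M\models\tau(A)\}$. We call $M$ a *$\Gamma$-model* iff $\Gamma\subseteq|M|$.

**Fact 2.** *Under either strategy, if $M$ is a minimal $\Gamma$-model, then $C(\Gamma)\subseteq|M|$. Moreover, $M$ is a minimal $\Gamma'$-model whenever $\Gamma\subseteq\Gamma'\subseteq|M|$.*

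**Definition 4.** A *loop* of length $k$ is a sequence $\Gamma_0,\dots,\Gamma_k=\Gamma_0$ with $\Gamma_{t+1}\subseteq C(\Gamma_t)$ for all $t<k$. $C$ satisfies *Loop* iff it is constant on every loop. $C$ is *cumulative* iff $\Gamma\subseteq\Gamma'\subseteq C(\Gamma)$ implies $C(\Gamma')=C(\Gamma)$.

Cumulativity follows from constancy on loops of length 2.

**Lemma 1.**
1. *If $C$ has a translation, it satisfies Loop.*
2. *If $\mathcal L$ is finite and $C$ satisfies Loop, it has a standard translation with fewer than $2^{|\mathcal L|}$ abnormalities, and a lexicographic one with at most $|\mathcal L|$.*

*Proof.* Ad 1. Take a loop and a minimal $\Gamma_t$-model $M$. By Fact 2, $M$ is a $\Gamma_{t+1}$-model. If it were not a minimal one, Fact 1 would give a minimal $\Gamma_{t+1}$-model below it. Continuing around the loop, we would reach a $\Gamma_t$-model below $M$, which is impossible. Hence all $\Gamma_t$ have the same minimal models, which settles the case of minimal abnormality.

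Under reliability, a reliable $\Gamma_t$-model satisfies $C(\Gamma_t)\supseteq\Gamma_{t+1}$, and so it is a reliable $\Gamma_{t+1}$-model. Hence the reliable models coincide as well.

Ad 2. Let $\mathcal X$ be the range of $C$. For $X,Y\in\mathcal X$, put $X\sqsubseteq Y$ iff $X=C(\Gamma)$ for some $\Gamma\subseteq Y$. By Loop, $\sqsubseteq$ has no cycle through distinct elements. Let $r(Y)$ be the number of $X\ne Y$ below $Y$ in its transitive closure. Then $r(Y)<2^{|\mathcal L|}$, and
$$\Gamma\subseteq Y\in\mathcal X\text{ and }Y\ne C(\Gamma)\quad\text{imply}\quad r(C(\Gamma))<r(Y).\tag{1}$$

Treat the sentences of $\mathcal L$ as atoms, let $\tau$ be the identity, and choose $T$ whose models are the members of $\mathcal X$. As abnormalities take either formulas expressing "$r\ge j$" for $1\le j<2^{|\mathcal L|}$, all on one level, or formulas expressing the binary digits of $r$, on separate levels in decreasing significance. In both cases $\prec$ compares values of $r$. By (1), $C(\Gamma)$ is the only minimal $\Gamma$-model. It is also the only reliable one, since a model whose abnormalities are among those of $C(\Gamma)$ has no larger value of $r$. ∎

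## 5 Translating Stable Consequence to Adaptive Logic

For stable semantics, (EX) can be replaced by a necessary and sufficient condition without adding any abnormalities.

**Theorem 1.** *For every framework, with premise sets ranging over all subsets of $\mathcal L$, the following are equivalent:*
1. *$C_{\sf stb}$ has a translation.*
2. *$C_{\sf stb}$ is cumulative.*
3. *Whenever $\Gamma'$ has a stable set, so does every $\Gamma\subseteq\Gamma'$.*
4. *$C_{\sf stb}$ has a standard propositional translation with abnormalities $\{\neg A\mid A\in Ab\}$.*

**Example 1.** Take $Ab=\{a\}$ and the rules $p,a\to\overline a$ and $p,\overline a\to a$. A premise set has a stable set iff it contains neither $p$ nor both of $a,\overline a$. So item 3 holds. But (EX) fails for $\{p\}$, where $\emptyset$ is naive and does not attack $a$.

*Proof of Theorem 1.* Item 4 implies item 1, which implies item 2 by Lemma 1.

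[2 ⇒ 3] Suppose $\Gamma\subseteq\Gamma'$ and $\Gamma$ has no stable set. Then $C_{\sf stb}(\Gamma)=\mathcal L$, so $C_{\sf stb}(\Gamma')=\mathcal L$ by cumulativity. A stable set for $\Gamma'$ would therefore not be conflict-free.

[3 ⇒ 4] Call $W\subseteq\mathcal L$ *decided* iff $Cn(W)=W$ and, for all $A\in Ab$, $A\in W$ iff $\overline A\notin W$. By definition, $\Delta$ is stable for $\Gamma$ iff $Cn(\Gamma\cup\Delta)$ is decided and its assumptions are exactly $\Delta$. In particular, every decided set has a stable set.

Call $\Gamma$ *viable* iff it is included in a decided set. By item 3, the viable sets are exactly those that have a stable set. The decided sets are the models of a propositional theory, so by compactness a set is viable iff its finite subsets are.

We claim that $\Delta$ is stable for $\Gamma$ iff it is maximal among the sets of assumptions for which $\Gamma\cup\Delta$ is viable. If $\Delta$ is stable, then $\Gamma\cup\Delta$ is viable. Every decided superset of it contains $\overline A$ for all $A\in Ab\setminus\Delta$, so $\Delta$ is maximal. Conversely, let $\Delta$ be maximal, and let $\Delta'$ be stable for $\Gamma\cup\Delta$. Since $\Delta'$ is closed, $\Delta\subseteq\Delta'$. So $Cn(\Gamma\cup\Delta')$ is decided and has assumptions $\Delta'$. By maximality $\Delta'=\Delta$, and hence $\Delta$ is stable for $\Gamma$.

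Now treat sentences as atoms and let $\tau$ be the identity. Let $T$ contain the rules, read as implications, and $\neg\bigwedge\Theta$ for each finite non-viable $\Theta$. The models of $T$ are the viable sets that are closed under the rules. By the claim, a $\Gamma$-model is minimal iff its assumptions form a stable set $\Delta$. For each stable $\Delta$, the least such model is $Cn(\Gamma\cup\Delta)$. Thus minimal abnormality yields $C_{\sf stb}(\Gamma)$. ∎

## 6 Translating Networks to Assumption-Based Argumentation

We now construct the frameworks used in the lower bounds.

**Definition 5.** A *network* $N$ consists of countably many Boolean variables and a set of *updates* $U\to q$. Here $q$ is a *literal* $(v{=}b)$, with $v$ a variable and $b\in\{0,1\}$, and $U$ is a non-empty finite set of literals. For a set $Z$ of literals,
$$F(Z)=\{q\mid U\to q\text{ is an update and }U\subseteq Z\}.$$
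A *state* is a set with at most one literal for each variable. We require that $F$ maps states to states.

- A *run* is a sequence of non-empty states $Z_0,Z_1,\dots$ with $Z_{t+1}=F(Z_t)$. It has *length* $h$ if it ends with $Z_h$.
- $N$ is *acyclic* iff there is no non-empty state $Z$ with $Z\subseteq F^m(Z)$ for some $m\ge1$.

Since $F$ is monotone and $F(\emptyset)=\emptyset$, a finite network is acyclic iff it has no infinite run.

We arrange four copies of the literals in a ring. One assumption computes $F$ from the even copies and the other from the odd copies.

**Definition 6.** The framework ${\bf ABF}(N)$ has assumptions $a_0,a_1,\bot$, with contraries $\overline{a_0},\overline{a_1},\top$. For each *layer* $i\in\mathbb Z_4$, its language also contains a marker $e_i$ and a copy $q^i$ of each literal $q$. We write $Z^i=\{q^i\mid q\in Z\}$ and read the index of $a_i$ modulo 2. The rules are, for all $i$:

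- (R1) $a_i,U^i\to q^{i+1}$ for each update $U\to q$;
- (R2) $q^i\to e_i$ for each literal $q$;
- (R3) $e_i,e_{i+1}\to\overline{a_{i+1}}$;
- (R4) $(v{=}0)^i,(v{=}1)^i\to\overline{a_i}$ for each variable $v$;
- (R5) $e_i,e_{i+2}\to\bot$ and $a_i,\overline{a_i}\to\bot$;
- (R6) $\to\top$, and $\bot\to A$ for each sentence $A$.

We write $C_N$ for $C_{\sf prf}$ in this framework. Its main properties are the following.

**Theorem 2.** *For every network $N$, $C_N$ is cumulative. It satisfies Loop iff $N$ is acyclic.*

Call $\Gamma$ *consistent* iff $\bot\notin Cn(\Gamma)$. If $\Gamma$ is inconsistent, no set is conflict-free and $C_N(\Gamma)=\mathcal L$.

For consistent $\Gamma$, put $G=Cn(\Gamma)$ and $G_i=\{q\mid q^i\in G\}$. Layer $i$ is *occupied* iff $e_i\in G$. We call $\Gamma$ *ready at $i$* iff layer $i$ is the only occupied layer, $F(G_i)\neq\emptyset$, and none of $a_0,a_1,\overline{a_0},\overline{a_1}$ is in $G$. In that case $G_i$ is a non-empty state, by (R4).

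**Lemma 2.** *Every consistent $\Gamma$ has exactly one preferred set $\Delta(\Gamma)$.*
1. *If $\Gamma$ is ready at $i$, the maximal sets of assumptions consistent with $\Gamma$ are $\{a_0\}$ and $\{a_1\}$. Moreover, $\Delta(\Gamma)=\{a_i\}$ and*
$$C_N(\Gamma)=G\cup\{a_i,\overline{a_{i+1}},e_{i+1}\}\cup F(G_i)^{i+1}.\tag{2}$$
2. *Otherwise, $\Delta(\Gamma)$ is the greatest set of assumptions consistent with $\Gamma$.*
3. *If $\Gamma$ is plain, $\Delta(\Gamma)$ is stable.*

*Proof.* Let $E=\{a_j\mid\overline{a_j}\notin G\}$. By (R5) and (R6), $\Delta$ is conflict-free iff $G\cup\Delta$ is consistent. Such a $\Delta$ is a subset of $E$, and it is closed iff it includes $G\cap Ab$. The only closed set that is not conflict-free is $Ab$, and every set attacks it on $\bot$. By (R5), at most one layer of each parity is occupied.

*Case 1: $|E|\le1$.* We show that $G\cup E$ is consistent. This is clear if $E=\emptyset$. It is also clear if $E=\{a_j\}$ and no occupied layer has the parity of $j$. Otherwise let $i$ be that layer. By (R3), layer $i-1$ is not occupied. Then
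$$G\cup\{a_i,e_{i+1}\}\cup F(G_i)^{i+1}$$
is closed under the rules: (R3) and (R4) can only contribute $\overline{a_{i+1}}$, which is already in $G$. This set does not contain $\bot$.

*Case 2: $|E|=2$ and $F(G_i)=\emptyset$ for all $i$.* Then $G\cup E$ is itself closed under the rules and consistent.

In both cases $E$ is the greatest conflict-free set, it is closed, and it attacks every other assumption. So it is stable and is the only preferred set.

*Case 3: $|E|=2$ and $F(G_i)\ne\emptyset$ for some $i$.* By (R3) and (R5), $i$ is the only occupied layer. By (R1), $a_i\notin G$. The set $G\cup\{a_{i+1}\}$ is closed under the rules. In contrast, $G\cup\{a_i\}$ yields $\overline{a_{i+1}}$, so $G\cup E$ is inconsistent.

If $a_{i+1}\in G$, then $\Gamma$ is not plain, and $\{a_{i+1}\}$ is the only closed conflict-free set. Its only closed attacker is $Ab$, so it is preferred.

If $a_{i+1}\notin G$, then $\Gamma$ is ready at $i$, and $Cn(G\cup\{a_i\})$ is the right-hand side of (2). Hence $\{a_i\}$ is stable. It attacks $\{a_{i+1}\}$, which does not attack it back. So $\{a_i\}$ is the only preferred set. ∎

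*Proof of Theorem 2.* Take a loop of length $k$ and extend it periodically. If all its members are inconsistent, $C_N$ is constant on it. Otherwise all are consistent, because the consequences of a consistent set are consistent.

Let $\Delta_t=\Delta(\Gamma_t)$. Since $\Gamma_t\subseteq Cn(\Gamma_{t-1}\cup\Delta_{t-1})$, the set $\Delta_{t-1}$ is consistent with $\Gamma_t$. By Lemma 2 there are two possibilities:

- $\Delta_{t-1}\subseteq\Delta_t$; or
- $\Gamma_t$ is ready at some $i$, $\Delta_{t-1}=\{a_{i+1}\}$ and $\Delta_t=\{a_i\}$. We then call $t$ a *switch*.

So $|\Delta_t|$ never decreases, and by periodicity it is constant. If $t$ is not a switch, it follows that $\Delta_t=\Delta_{t-1}$ and $C_N(\Gamma_t)\subseteq C_N(\Gamma_{t-1})$. Thus $C_N$ is constant on a loop without switches.

Now let $s<s'$ be consecutive switches. Let $\Gamma_s$ be ready at $i$ with state $Z$ in that layer, and let $\Gamma_{s'}$ be ready at $i'$ with state $Z'$. We have $Cn(\Gamma_{s'})\subseteq C_N(\Gamma_{s'-1})\subseteq C_N(\Gamma_s)$, so $i'\in\{i,i+1\}$ by (2). Since $\Delta_{s'-1}=\{a_i\}$ and $s'$ is a switch, $i'=i+1$. By (2) again, $Z'\subseteq F(Z)$.

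The number $m$ of switches in one period is therefore a multiple of 4, and $Z\subseteq F^m(Z)$ by monotonicity. As $m\le k$, loops of length 2 have no switches, so $C_N$ is cumulative. If $N$ is acyclic, no loop has switches, so Loop holds.

Conversely, let $Z\subseteq F^m(Z)$ for a non-empty state $Z$ and $m\ge1$. Then $Z\subseteq F^{4m}(Z)$. By (2), the plain sets $\Gamma_t=(F^t(Z))^{t\bmod4}$, for $0\le t<4m$, form a loop. On this loop $e_2\in C_N(\Gamma_1)\setminus C_N(\Gamma_0)$. ∎

**Example 2.** The network with the single update $(v{=}1)\to(v{=}1)$ gives a cumulative framework with no translation. So Theorem 1 fails for preferred semantics.

The next lemma shows that every translation counts the steps of a run.

**Lemma 3.** *Let $Z_0,Z_1,\dots$ be a run of length $h$, where $2\le h\le\infty$, and let $\Gamma_t=Z_t^{\,t\bmod4}$. Take any translation of $C_N$, required to be correct only on plain premise sets. Then there are minimal $\Gamma_t$-models $M_t$, for $1\le t<h$, such that $M_1\succ M_2\succ\cdots$.*

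*Proof.* By (2), $\Gamma_{t+1}\subseteq C_N(\Gamma_t)$ for $t<h$. Call a model $M$ of $T$ *trivial* iff $|M|=\mathcal L$.

We first show that $\Gamma_0$ or $\Gamma_1$ has a non-trivial minimal model. Under minimal abnormality this holds because $C_N(\Gamma_0)\neq\mathcal L$. Under reliability, suppose that all minimal models of both sets are trivial. By Fact 1, the minimal models of either set are then exactly the $\prec$-minimal trivial models. So every reliable $\Gamma_0$-model is a reliable $\Gamma_1$-model, and $C_N(\Gamma_1)\subseteq C_N(\Gamma_0)$. This is false, as $e_2$ shows.

Now let $M_t$ be a non-trivial minimal $\Gamma_t$-model, where $t+2\le h$. It is a $\Gamma_{t+1}$-model. Suppose it is a minimal one. Then $\Gamma_t\cup\Gamma_{t+2}\subseteq|M_t|$, and by Fact 2, $M_t$ is minimal for this union. The union is inconsistent by (R2) and (R5), so $M_t$ is trivial, a contradiction.

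By Fact 1 there is therefore a minimal $\Gamma_{t+1}$-model $M_{t+1}\prec M_t$. It is non-trivial, since otherwise it would be a $\Gamma_t$-model below $M_t$. The lemma follows by induction. ∎

## 7 Translating Preferred Consequence to Standard Adaptive Logic

The two results of this section are:

**Theorem 3.** *For every $n\ge2$ there is a framework with three assumptions, $8n+10$ sentences and $O(n)$ rules, each with at most three antecedents, such that:*
1. *every consistent premise set has exactly one preferred set;*
2. *$C_{\sf prf}$ has a standard translation;*
3. *every standard translation of $C_{\sf prf}$ has at least $2^n-3$ abnormalities.*

Together with Lemma 1, this shows that the worst-case number of abnormalities for finite translatable frameworks is $2^{\Theta(|\mathcal L|)}$.

**Theorem 4.** *Deciding whether $C_{\sf prf}$ of a finite framework has a translation is PSPACE-complete. It is PSPACE-hard even for cumulative frameworks with three assumptions.*

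For the first result we use a shift register that stops after one period.

*Proof of Theorem 3.* Let $\alpha$ generate the multiplicative group of the field with $2^n$ elements, and write $\alpha^n=1+\sum_{j=1}^{n-1}c_j\alpha^j$. The variables are $x_0,\dots,x_{n-1}$. We identify a total state with the field element $\sum_jx_j\alpha^j$. For $1\le j<n$ and $b,d\in\{0,1\}$, take the updates
$$(x_{j-1}{=}b),(x_{n-1}{=}d)\to(x_j{=}b\oplus c_jd),\qquad (x_j{=}1),(x_{n-1}{=}d)\to(x_0{=}d).$$
These map states to states. If $x$ is total and $x\notin\{0,1\}$, then $F(x)=\alpha x$. If $x\in\{0,1\}$, then $F(x)$ gives values to all variables except $x_0$.

A missing value moves up one position at each step. Once $x_{n-1}$ has no value, the next state is empty. Since every non-zero total state reaches $1$, there is no infinite run. So $N$ is acyclic, and ${\bf ABF}(N)$ satisfies items 1 and 2 by Lemma 2, Theorem 2 and Lemma 1. The size bounds are immediate from Definition 6.

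The run $\alpha,\alpha^2,\dots,\alpha^{2^n-1}=1,F(1)$ has length $2^n-1$. Lemma 3 gives a descending chain of $2^n-2$ models. In a standard AL their sets of abnormalities form a strict chain under inclusion, which requires $2^n-3$ abnormalities. ∎

For the second result we simulate polynomial-space computations. All states, including meaningless ones, must be kept from running forever by accident. We achieve this with the familiar device of a clock.

**Lemma 4.** *Fix a polynomial-space machine that, on input $(u,x)$, either rejects or outputs a string $g_u(x)$ of the same length as $x$. From $u$ and $1^n$ one can compute in polynomial time a finite network $N$, and from each $x\in\{0,1\}^n$ a non-empty state $Z_x$, such that:*
1. *if $g_u(x)=y$, then $F^t(Z_x)=Z_y$ for some positive multiple $t$ of 4;*
2. *$N$ is acyclic iff $g_u$ has no cycle on $\{0,1\}^n$.*

*Proof.* Consider pairs $(c,t)$. Here $c$ is a string of the length of a machine configuration, and $t$ is a counter of polynomial length whose maximum exceeds the running time. Let $s_x$ consist of the initial configuration for $(u,x)$ and the counter value 0. Define a partial map $f$ as follows.

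- Below the maximum, $f$ increments $t$ and performs one machine step. Halting or ill-formed configurations are left unchanged.
- At the maximum, $f$ returns $s_y$ if $c$ has halted with output $y\in\{0,1\}^n$. Otherwise it is undefined.

Iterating $f$ leads from $s_x$ to $s_{g_u(x)}$, or gets stuck if $g_u(x)$ is undefined. Every infinite orbit visits some $s_y$. Hence $f$ has an infinite orbit iff $g_u$ has a cycle.

From a circuit for $f$, construct a straight-line program with $m$ instructions on $k$ Boolean registers, both polynomially bounded. Each instruction assigns to one register a partial Boolean function of two registers. One pass replaces the argument by its image under $f$, or gets stuck if $f$ is undefined. Scratch registers are written before they are read, and are reset to 0 at the end. By padding, assume that $m\ge k$ and that 4 divides $m$.

The network has variables $(s,j)$ for $0\le s<m$ and $0\le j<k$. *Row* $s$ holds the registers before instruction $s$. The updates compute row $s+1 \bmod m$ from row $s$ according to that instruction, copying the registers it does not change. In addition, each update of register $j$ requires both $(s,j)$ and $(s,s\bmod k)$ to have values. This needs a bounded number of updates per variable.

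The contents of the rows move around the cycle independently. If register $j$ lacks a value in some row, it never regains one as that row moves on. After the row next passes position $j$, it is empty. So there is an infinite run iff some row remains total forever, which happens iff $f$ has an infinite orbit. This proves item 2.

For item 1, let $Z_x$ hold $s_x$ and zero scratch registers in row 0, and nothing else. Each application of $f$ takes $m$ steps. ∎

*Proof of Theorem 4.* By Lemma 1 we have to decide Loop. The operation $C_{\sf prf}$ is computable in polynomial space by exhaustive search. Draw an edge from $\Gamma$ to $\Gamma'$ iff $\Gamma'\subseteq C_{\sf prf}(\Gamma)$. Loop fails iff two mutually reachable sets have different consequences. By Savitch's theorem this can be tested in polynomial space.

For hardness, let $K\in{}$PSPACE. Let $g_u$ be nowhere defined if $u\in K$, and the identity otherwise. Apply Lemma 4 with $n=1$. By Theorem 2 and Lemma 1, $C_N$ is cumulative, and it has a translation iff $u\in K$. ∎

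## 8 Translating Preferred Consequence to Lexicographic Adaptive Logic

By Lemma 1, priorities reduce the number of abnormalities to $|\mathcal L|$. The remaining questions are whether the whole translation can be small, and whether Loop suffices for infinite languages.

**Theorem 5.** *The following are equivalent:*
1. *There is a polynomial $p$ such that, for every finite framework of size $\ell$, if $C_{\sf prf}$ has a translation, then it has a propositional lexicographic translation of size at most $p(\ell)$.*
2. *The same holds for frameworks with three assumptions.*
3. *PSPACE $\subseteq$ NP/poly.*

Item 3 implies that the polynomial hierarchy collapses [12].

**Theorem 6.** *There is a countable framework with three assumptions such that $C_{\sf prf}$ satisfies Loop, its restriction to every finite sublanguage has a translation, and $C_{\sf prf}$ itself has no translation.*

*Proof of Theorem 5.* Item 1 implies item 2.

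[2 ⇒ 3] Let $K\in{}$PSPACE and fix $n\geq 1$. List $\{0,1\}^n$ with the non-members of $K$ first and the members afterwards, each group in lexicographic order. Let $g$ send each string to the next one in the list, and be undefined on the last. This map is computable in polynomial space and has no cycle.

Lemma 4 gives an acyclic network $N$ of polynomial size. By Theorem 2, Lemma 1 and item 2, $C_N$ has a propositional translation of size polynomial in $n$.

One run of $N$ visits all the states $Z_x$ in the order of the list, at times divisible by 4. Call a string *inner* iff it is neither first nor last. By Lemma 3, each inner $x$ has a minimal $Z_x^0$-model $M_x$, and $M_y\prec M_x$ whenever $y$ comes after $x$.

If $K$ contains no inner string, the answers for length $n$ can be given directly as advice. Otherwise let $y$ be the first inner member of $K$. Write $M\preceq M_y$ iff $M\prec M_y$ or the two models satisfy the same abnormalities. For inner $x$ we claim that
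$$x\in K\quad\text{iff}\quad\text{some }Z_x^0\text{-model }M\text{ satisfies }M\preceq M_y.$$
If $x\in K$, take $M=M_x$. If $x\notin K$, such an $M$ would satisfy $M\preceq M_y\prec M_x$, contradicting the minimality of $M_x$.

The right-hand side is an NP test. Its advice consists of the translation and the abnormalities true in $M_y$. Adding the first and last strings and their answers to the advice, we get $K\in{}$NP/poly.

[3 ⇒ 1] Take $\mathcal X$ and $r$ from the proof of Lemma 1. Given a framework, a set $X$ and a number $j$ written with $|\mathcal L|$ binary digits, one can decide in polynomial space whether $X\in\mathcal X$ and $r(X)=j$, by counting the reachable sets.

By item 3, this relation has nondeterministic circuits of polynomial size. Fix the framework in the circuit and introduce atoms for its witness bits and gates. We obtain a theory $T$ of polynomial size whose models project exactly onto the pairs $(X,r(X))$. Take the digits of $j$ as abnormalities, in decreasing significance. By (1), every minimal $\Gamma$-model $M$ has $|M|=C_{\sf prf}(\Gamma)$, and such a model exists. ∎

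For the infinite example we use addition of 1 on the 2-adic integers. This map never returns to its starting point, but it returns arbitrarily close to it.

*Proof of Theorem 6.* Take variables $x_0,x_1,\dots$. For each $j\ge0$ and all bits $b_0,\dots,b_{j+1}$, take the update
$$(x_0{=}b_0),\dots,(x_{j+1}{=}b_{j+1})\to\Bigl(x_j{=}b_j\oplus\prod_{i<j}b_i\Bigr).$$
On total states, read as 2-adic integers, $F$ adds 1. So no total state lies on a cycle. If $x_j$ has no value in $Z$, then $F(Z)$ gives values only to variables of index below $j-1$. So every non-total state becomes empty after finitely many steps.

Hence $N$ is acyclic and $C_N$ satisfies Loop. For finite $\mathcal L'\subseteq\mathcal L$, the restriction $\Gamma\mapsto C_N(\Gamma)\cap\mathcal L'$ to subsets of $\mathcal L'$ inherits Loop. It therefore has a translation by Lemma 1.

Suppose that $C_N$ has a translation. Apply Lemma 3 to the run in which $Z_t$ is the binary expansion of $t$, obtaining $M_1\succ M_2\succ\cdots$. Let $j$ be the least level at which some $M_s$ differs from $M_1$, and fix such an $s$. All the $M_t$ agree on levels below $j$. Hence, for $t\ge s$,
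$$ab_j(M_t)\subseteq ab_j(M_s)\subsetneq ab_j(M_1).$$
Consider the set
$$S=T\cup\tau(\Gamma_1)\cup\{\neg B\mid B\in\Omega_0\cup\dots\cup\Omega_j,\ M_s\not\models B\}.$$
Every finite subset of $\Gamma_1$ is included in $\Gamma_{1+2^k}$ for all large $k$. So every finite subset of $S$ is satisfied by $M_{1+2^k}$ for all large $k$. By compactness, $S$ has a model $M$.

We have $ab_i(M)\subseteq ab_i(M_1)$ for all $i\le j$, and the inclusion is strict for $i=j$. Thus $M$ is a $\Gamma_1$-model with $M\prec M_1$. This contradicts the minimality of $M_1$. ∎

## 9 Translating ASPIC$^+$ to Adaptive Logic

Let ${\bf AT}(N)$ be the ASPIC$^+$ theory with strict rules (R1)–(R6) and plausible premises $\mathcal K_a=\{a_0,a_1\}$, whose contraries are $\overline{a_0},\overline{a_1}$. It has no defeasible rules and no priorities. A translation must be correct for every set of axioms $\Gamma$ disjoint from $\mathcal K_a$.

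**Corollary 1.** *For ASPIC$^+$ theories with two plausible premises, under stable as well as preferred semantics, the following carry over: the lower bound of Theorem 3, the hardness in Theorem 4, the implication from item 2 to item 3 in Theorem 5, and Theorem 6.*

**Lemma 5.** *For each $\Gamma$ disjoint from $\mathcal K_a$, ${\bf AT}(N)$ has exactly one preferred extension. It is stable, and its conclusions are $C_N(\Gamma)$.*

*Proof.* If $\Gamma$ is inconsistent, the arguments without plausible premises conclude every sentence. They are unattacked and attack all other arguments, so they form the required extension.

Otherwise $\Gamma$ is plain. By Lemma 2, the arguments whose plausible premises lie in $\Delta(\Gamma)$ form a stable extension with conclusions $C_N(\Gamma)$. It remains to show that no admissible set contains an argument using some $a_j\notin\Delta(\Gamma)$.

If $\overline{a_j}\in Cn(\Gamma)$, such an argument has an unattacked attacker. If not, the proof of Lemma 2 shows that $\Gamma$ is ready at some $i$ and $a_j=a_{i+1}$. The argument then has an attacker whose only plausible premise is $a_i$. Since $\overline{a_i}\notin Cn(\Gamma\cup\{a_{i+1}\})$, every counterattack itself uses $a_i$, and so attacks itself. ∎

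*Proof of Corollary 1.* By Lemma 5, every translation of $C_N$ is a translation of ${\bf AT}(N)$, and every translation of ${\bf AT}(N)$ is correct for $C_N$ on plain premise sets. Our negative arguments use only plain premise sets: they rest on Lemma 3 and on the plain loop in the proof of Theorem 2. ∎

## 10 Conclusion

For sceptical stable consequence with arbitrary premises, the translation of [7] extends to exactly the cumulative frameworks, with the same number of abnormalities. For preferred consequence, the number of assumptions gives no bound on the number of abnormalities. Moreover, no condition checkable in the polynomial hierarchy can describe the finite translatable frameworks, unless that hierarchy equals PSPACE.

The question in [7] about ASPIC$^+$ and lexicographic ALs has a negative answer for translations in the sense of Definition 3, and failure of cumulativity is not the only reason. There is an infinite theory with unique extensions that satisfies Loop and still has no translation. For finite translatable theories, propositional translations of polynomial size would collapse the polynomial hierarchy. The contrast with Theorem 1 comes from the premises: its proof adds assumptions to the premise set, which ASPIC$^+$ does not allow.

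Our lower bounds use the fact that a translated conclusion can be reused as a translated premise. They do not apply to encodings that treat premises and queries differently, nor to the credulous strategy of normal selections. It remains open to characterise the infinite frameworks whose preferred consequence can be translated.
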